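# The worst-case cost of second-order sequential optimality in nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order approximate Karush–Kuhn–Tucker condition (AKKT2) holds at every local minimizer of a smooth nonlinear program, so it supplies a stopping test that needs no constraint qualification. We determine how many evaluations are needed to pass this test in the worst case. We assume a feasible starting point, an objective that is bounded below, and globally Lipschitz functions, gradients and Hessians. The dimension is unrestricted. For small tolerances $\varepsilon_0,\varepsilon_1,\varepsilon_2$ on feasibility, gradient and curvature, the answer is of order
$$\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}+\varepsilon_0^{-2}\varepsilon_2^{-3}.$$
The lower bound holds for all randomized algorithms, already with one constraint. For the tolerances $(\varepsilon,\varepsilon,\sqrt\varepsilon)$ the order is $\varepsilon^{-7/2}$, whereas the best earlier bound known to us is $\tilde O(\varepsilon^{-11/2})$. For a single tolerance it is $\varepsilon^{-5}$, and a variant of the second-order augmented Lagrangian method attains it. We also find the exact order when derivatives up to any fixed higher order are Lipschitz and available.

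*Keywords:* nonlinear programming; sequential optimality conditions; evaluation complexity; augmented Lagrangian methods

## 1. Introduction

Consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega:=\{x\in\mathbb R^n : h(x)=0,\ g(x)\le0\},\tag{1.1}$$

with twice continuously differentiable data, $m$ equality constraints and $p$ inequality constraints. We write $c=(h,g)$. The Lagrangian is $L(x,\nu)=f(x)+\langle\nu,c(x)\rangle$, and infeasibility is measured by $v(x)=\|(h(x),\max\{0,g(x)\})\|$.

Lagrange multipliers need not exist at a minimizer of (1.1), and when they exist they may all fail the usual second-order condition. Andreani *et al.* (2017) addressed both difficulties with the sequential condition AKKT2. They proved that every local minimizer satisfies it and that several second-order methods generate it. They also identified the weakest constraint qualification, CCP2, under which it implies the weak second-order necessary condition. The corresponding stopping test is the following.

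**DEFINITION 1.1** Let $\boldsymbol\varepsilon=(\varepsilon_0,\varepsilon_1,\varepsilon_2)\in(0,1]^3$. We call $x$ an *$\boldsymbol\varepsilon$-AKKT2 point* if there are $\nu\in\mathbb R^m\times\mathbb R^p_+$ and $\theta\in\mathbb R^{m+p}_+$ such that

$$v(x)\le\varepsilon_0,\qquad \nu_i=\theta_i=0\ \text{ whenever } i>m \text{ and } c_i(x)<-\varepsilon_0,\tag{1.2}$$

$$\|\nabla_xL(x,\nu)\|\le\varepsilon_1,\tag{1.3}$$

$$\nabla_x^2L(x,\nu)+\sum_{i=1}^{m+p}\theta_i\nabla c_i(x)\nabla c_i(x)^{\mathrm T}\succeq-\varepsilon_2\mathbb I.\tag{1.4}$$

The AKKT2 points of Andreani *et al.* (2017, Definition 3.1) are exactly the limits of $\boldsymbol\varepsilon$-AKKT2 points as $\boldsymbol\varepsilon\to0$. The multipliers may be arbitrarily large, and the tolerances are not scaled by their size.

That theory shows that the test is meaningful without a constraint qualification. It leaves open what the test costs, and whether the methods designed for it are efficient. This article answers both questions in terms of evaluations of the problem functions.

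Without constraints, and with a Lipschitz Hessian, the cost is of order $\varepsilon_1^{-3/2}+\varepsilon_2^{-3}$. See Nesterov & Polyak (2006) for the upper bound, and Cartis *et al.* (2012), Carmon *et al.* (2020) and Arjevani *et al.* (2020) for lower bounds. Most second-order bounds for nonlinear constraints assume a uniform version of the linear independence constraint qualification (LICQ). For equality constraints, Xie & Wright (2021) obtain $O(\varepsilon^{-7})$ iterations with a proximal augmented Lagrangian method, and Goyens *et al.* (2024) obtain $O(\varepsilon^{-3})$ with Fletcher's penalty function. A sequential cubic method is analysed by Dimou & O'Neill (2026).

Less is known when no constraint qualification is assumed. Birgin *et al.* (2016) reach unscaled first-order conditions in $O(\varepsilon^{-(q+2)/q})$ evaluations of derivatives up to order $q$. Cartis *et al.* (2019) treat higher-order conditions with tolerances scaled by the multipliers. The closest work is that of He *et al.* (2023). For equality constraints and a nearly feasible starting point, their Newton-CG augmented Lagrangian method reaches the tolerances $(\varepsilon,\varepsilon,\sqrt\varepsilon)$ in $\tilde O(\varepsilon^{-11/2})$ inner iterations. A recent preprint (arXiv:2612.32206) proves lower bounds for first-order methods with constraints. We know of no lower bound for the test of Definition 1.1 that exceeds the unconstrained one.

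Our main result is the following.

**THEOREM 1.2** Fix an integer $q\ge2$. Consider the problems (1.1), of all dimensions, in which $f$, $c$ and their derivatives up to order $q$ are $1$-Lipschitz, the origin is feasible, and $f\ge f(0)-1$. For all sufficiently small tolerances, the worst-case number of evaluations needed to find an $\boldsymbol\varepsilon$-AKKT2 point is

$$\varepsilon_0^{-\frac1q}\,\varepsilon_1^{-\frac{q+1}{q}}+\varepsilon_0^{-\frac2{q-1}}\,\varepsilon_2^{-\frac{q+1}{q-1}},\tag{1.5}$$

up to factors that depend only on $q$. The upper bound is attained by a deterministic algorithm that uses derivatives up to order $q$. The lower bound holds for randomized algorithms that use derivatives of every order and succeed with probability at least $1/2$.

For $q=2$ the orders are as follows.

| Tolerances | No constraints | Constraints, no constraint qualification |
|---|---|---|
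| $(\varepsilon,\varepsilon,\sqrt\varepsilon)$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-7/2}$ |
| $(\varepsilon,\varepsilon,\varepsilon)$ | $\varepsilon^{-3}$ | $\varepsilon^{-5}$ |

Under the same assumptions we prove three further facts.

- The additional cost falls on the constraints alone. One algorithm attains (1.5) while evaluating the objective no more often, in order of magnitude, than the unconstrained worst case requires.
- A uniform error bound restores the unconstrained order, up to an additive term $O(\varepsilon_0^{-1})$. No rank condition is needed.
- For $q=2$ and $\varepsilon_2^3\le\varepsilon_1^2$, the optimal order is attained by a safeguarded augmented Lagrangian method that takes only gradient and negative curvature steps and may restart from the feasible point. This includes the case of a single tolerance.

Section 2 describes the problem class and the model of computation. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 treats the augmented Lagrangian method, and Section 6 discusses the scope of the results.

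## 2. Basic definitions and preliminary considerations

Vector norms are Euclidean, and matrices and higher derivatives carry the induced operator norms. For a symmetric matrix $H$ we write $H(d,d)=d^{\mathrm T}Hd$. The Jacobian of $c$ is $J$. For an index set $S$, the symbols $c_S$ and $J_S$ keep only the entries and rows in $S$.

For $z\in\mathbb R^{m+p}$, let $z_+$ be obtained from $z$ by replacing its last $p$ entries by their positive parts. The map $z\mapsto z_+$ is $1$-Lipschitz, the function $z\mapsto\|z_+\|$ is convex, and $v(x)=\|c(x)_+\|$. Where $v(x)>0$, we have $\nabla v(x)=J(x)^{\mathrm T}c(x)_+/v(x)$.

For $q\ge2$, let $\mathscr P_q$ be the class of problems (1.1), with arbitrary $n,m,p$, that satisfy two assumptions.

**A.1** The maps $f$ and $c$ are $q$ times differentiable on $\mathbb R^n$. They and their derivatives of orders $1,\dots,q$ are $1$-Lipschitz.

**A.2** The origin is feasible, and $f(x)\ge f(0)-1$ for all $x\in\mathbb R^n$.

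The constant $1$ is a normalization, obtained by dividing $f$, $c$ and the tolerances by a common number. If $\hat\varphi$ is the Taylor polynomial of degree $k\le q$ of $\varphi\in\{f,c\}$ at $x$, then A.1 gives

$$\|D^j(\varphi-\hat\varphi)(x+d)\|\le\frac{\|d\|^{k+1-j}}{(k+1-j)!},\qquad 0\le j\le k.\tag{2.1}$$

An *evaluation* of $f$, or of $c$, returns its value and derivatives at one point. An algorithm knows the dimensions, the tolerances and the problem class. It chooses each evaluation point, and finally its output, as a measurable function of the previous answers and of a random seed.

We use one parameter to pass between degenerate and regular constraints.

**DEFINITION 2.1** Given $\varepsilon_0\le\kappa\le1/2$, a problem is *$\kappa$-regular* if $\|\nabla v(x)\|\ge\kappa$ whenever $\varepsilon_0<v(x)\le\kappa$.

For $\kappa=\varepsilon_0$ the requirement is void, so this value covers all problems. An error bound gives a value of $\kappa$ that does not depend on $\varepsilon_0$.

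**PROPOSITION 2.2** Consider a problem in $\mathscr P_q$. Suppose that $\operatorname{dist}(x,\Omega)\le\gamma v(x)$ whenever $v(x)\le v_0$, where $\gamma\ge1$ and $v_0>0$. Then the problem is $\kappa$-regular for $\kappa=\min\{v_0,1/(2\gamma^2)\}$ and every $\varepsilon_0\le\kappa$.

*Proof.* Let $0<v(x)\le\kappa$, and let $x+d$ be a point of $\Omega$ nearest to $x$. By (2.1) and convexity,
$$0=v(x+d)\ge\|(c(x)+J(x)d)_+\|-\tfrac12\|d\|^2\ge v(x)-\|\nabla v(x)\|\,\|d\|-\tfrac12\|d\|^2 .$$
Since $0<\|d\|\le\gamma v(x)$, we get $\|\nabla v(x)\|\ge1/\gamma-\gamma v(x)/2\ge3/(4\gamma)\ge\kappa$. □

Our bounds are expressed through

$$\mathcal N_q(\kappa):=\kappa^{-\frac1q}\,\varepsilon_1^{-\frac{q+1}{q}}+\kappa^{-\frac2{q-1}}\,\varepsilon_2^{-\frac{q+1}{q-1}}.\tag{2.2}$$

Thus $\mathcal N_q(\varepsilon_0)$ is the quantity (1.5), and $\mathcal N_q(1)$ is the unconstrained order.

## 3. A lower bound for all algorithms

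We first construct functions whose approximate stationary points are hard to find. We then place such a function in a constraint whose multiplier is forced to be large.

### 3.1 *Functions that hide their stationary points*

The chain structure and the random rotation in the next lemma come from Carmon *et al.* (2020). The version with negative curvature is modelled on a chain of Arjevani *et al.* (2020). We include a proof because we need a bounded gradient together with a curvature statement for randomized algorithms.

**LEMMA 3.1** For each $q\ge2$ there is $\ell\ge2$ with the following property. Let $T\ge1$ be an integer, let $R\ge\ell\sqrt T$ and let $n\ge T+64R^2T^2$. There are two families of $C^\infty$ functions on $\mathbb R^n$, called type 1 and type 2, such that:

(a) Every member $F$ satisfies $F(0)=0$, $F\ge-\ell T$, $\|\nabla F\|\le\ell R$, and $\|D^jF\|\le\ell$ for $2\le j\le q+1$.

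(b) For each type, and each algorithm that makes at most $T-1$ evaluations, there is a member $F$ for which, with probability at least $3/4$, the output $x$ satisfies

$$\begin{aligned}&\text{type 1:}&&\|\nabla F(x)\|\ge1;\\ &\text{type 2:}&&\|\nabla F(x)\|\ge R/2\quad\text{or}\quad\lambda_{\min}(\nabla^2F(x))\le-1.\end{aligned}\tag{3.1}$$

*Proof.* Throughout the proof, $C$ denotes constants that depend only on $q$.

*Construction.* Fix a nondecreasing $C^\infty$ function $\alpha_0$ that vanishes on $(-\infty,1/2]$, is convex on $(-\infty,1]$, is constant on $[2,\infty)$, and has $\alpha_0(1)=1$. Define

$$\begin{aligned}&\text{type 1:}&&\alpha(s)=\alpha_0(s),&&\beta(s)=-4(\pi/2+\arctan s);\\ &\text{type 2:}&&\alpha(s)=\alpha_0(|s|),&&\beta(s)=4(\cos s-1).\end{aligned}$$

In both cases $\alpha\ge0$, $\beta\le0$, and these functions and all their derivatives are bounded. For $z\in\mathbb R^T$ put
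$$Z(z)=\sum_{i=1}^T\alpha(z_{i-1})\beta(z_i),\qquad z_0:=1.$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix a smooth convex $\psi:[0,\infty)\to[0,\infty)$ that equals $s^2/2$ on $[0,1]$ and is affine on $[2,\infty)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_T\in\mathbb R^n$, let

$$F_U(x)=\chi(\|x\|/R)\,Z(U^{\mathrm T}x)+R^2\psi(\|x\|/R)-Z(0).\tag{3.2}$$

*Proof of (a).* Each summand of $Z$ involves at most two consecutive coordinates. Hence $|Z|\le CT$ and $\|\nabla Z\|\le C\sqrt T$. For $2\le j\le q+1$, setting $d_0=0$, we have
$$|D^jZ(z)(d,\dots,d)|\le C\sum_i(|d_{i-1}|+|d_i|)^j\le C\|d\|^j,$$
so $\|D^jZ\|\le C$ by polarization.

For $1\le j\le q+1$, the $j$th derivatives of $\chi(\|x\|/R)$ and of $R^2\psi(\|x\|/R)$ have norms at most $CR^{-j}$ and $CR^{2-j}$, in every dimension. Since $R\ge\sqrt T$, the product rule gives $\|D^jF_U\|\le C$ for $2\le j\le q+1$. It also shows that the first term of (3.2) has gradient of norm at most $C\sqrt T$. Finally, $F_U(0)=0$ and $F_U\ge-CT$. This proves (a) when $\ell$ is large.

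*Points that satisfy (3.1).* If $\|x\|\ge R$, then $\psi'(\|x\|/R)\ge1$. For large $\ell$ this gives $\|\nabla F_U(x)\|\ge R-C\sqrt T\ge R/2\ge1$, so (3.1) holds.

Now let $\|x\|<R$, put $z=U^{\mathrm T}x$, and suppose that $|z_T|<1/2$. Near $x$, the function $F_U$ equals $Z(U^{\mathrm T}\cdot)+\|\cdot\|^2/2$ up to a constant. In the next two displays, the term containing $z_{j+1}$ is absent if $j=T$.

For type 1, let $j\ge1$ be the first index with $z_j<1$. Then $\alpha(z_{j-1})\ge1$ and $\alpha'(z_j)\ge0$, so
$$\langle\nabla F_U(x),u_j\rangle=\alpha(z_{j-1})\beta'(z_j)+\alpha'(z_j)\beta(z_{j+1})+z_j\le z_j-\frac4{1+z_j^2}\le-1 .$$

For type 2, let $j\ge1$ be the first index with $|z_j|<1$. Then $\alpha(z_{j-1})\ge1$ and $\alpha''(z_j)\ge0$, so
$$\nabla^2F_U(x)(u_j,u_j)=\alpha(z_{j-1})\beta''(z_j)+\alpha''(z_j)\beta(z_{j+1})+1\le1-4\cos1<-1 .$$

Thus (3.1) holds whenever $\|x\|\ge R$ or $|\langle u_T,x\rangle|<1/2$.

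*Proof of (b).* Draw $U$ uniformly at random. We may assume that the algorithm makes exactly $T-1$ evaluations. Let $F_U^k$ be defined by (3.2) with only the first $k$ summands of $Z$. This function depends on $U$ only through $u_1,\dots,u_k$.

Consider a fictitious run in which the $k$th evaluation is answered with $F_U^k$. Call its evaluation points $x^1,\dots,x^{T-1}$ and its output $x^T$. The point $x^k$ is determined by the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. Chebyshev's inequality gives
$$\mathbb P\big(\|x^k\|\le2R\ \text{ and }\ |\langle u_i,x^k\rangle|\ge1/2\big)\le\frac{16R^2}{n-T},\qquad 1\le k\le i\le T.$$
There are at most $T^2$ such events. With probability at least $3/4$, none of them occurs.

In that case $F_U=F_U^k$ near $x^k$ for every $k$. Indeed, if $\|x^k\|>2R$ then the cutoff vanishes near $x^k$. Otherwise $\alpha(\langle u_{i-1},\cdot\rangle)$ vanishes near $x^k$ for all $i>k$. By induction on $k$, the true run coincides with the fictitious one, and its output satisfies (3.1). Since this happens with probability at least $3/4$ on average over $U$, it does so for some fixed $U$. □

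### 3.2 *One constraint gives the lower bound*

**THEOREM 3.2** For each $q\ge2$ there is $b>0$ with the following property. Let $0<\varepsilon_0\le\kappa\le1/2$ and $\varepsilon_1,\varepsilon_2\in(0,b]$. Suppose that an algorithm makes at most $N_f$ evaluations of $f$ and at most $N_c$ evaluations of $c$. Suppose also that it returns an $\boldsymbol\varepsilon$-AKKT2 point with probability at least $1/2$ on every $\kappa$-regular problem in $\mathscr P_q$. Then
$$N_c\ge b\,\mathcal N_q(\kappa)\qquad\text{and}\qquad N_f\ge b\,\mathcal N_q(1).$$
The first bound already holds for problems with one equality constraint, or one inequality constraint, whose gradient never vanishes.

*Proof.* Fix a smooth function $\omega$ with $\omega(t)=t$ for $t\le3$ that is constant for $t\ge4$. On $\mathbb R^n\times\mathbb R$ define $f(y,t)=-a\,\omega(t)$. Here $a\in(0,1]$ depends only on $q$ and is small enough for $f$ to meet the requirements in A.1 and A.2.

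Let $A=8\ell/a$. Choose one of the two types in Lemma 3.1, and set
$$r=\begin{cases}(A\kappa\varepsilon_1)^{1/q}&\text{for type 1},\\ (A\kappa\varepsilon_2)^{1/(q-1)}&\text{for type 2},\end{cases}\qquad T=\lfloor\kappa r^{-(q+1)}\rfloor,\qquad R=\ell\sqrt T+\frac{A\kappa\varepsilon_1}{r^q}.$$
If $b$ is small enough, depending only on $q$, then $r\le1$, $T\ge1$, $\varepsilon_1\le a/2$ and
$$r^qR\le\ell\sqrt{\kappa r^{q-1}}+A\kappa\varepsilon_1\le1/2 .$$

Take $n$ as in Lemma 3.1. For a member $F$ of the chosen family, define
$$G(y)=\frac{r^{q+1}}{\ell}F(y/r),\qquad c(y,t)=G(y)+\kappa t,$$
and impose either $c=0$ or $c\le0$. Lemma 3.1(a) gives $G(0)=0$, $G\ge-\kappa$, $\|\nabla G\|\le1/2$, and $\|D^jG\|\le r^{q+1-j}\le1$ for $2\le j\le q+1$. In particular $\kappa\le\|\nabla c\|\le1$ everywhere. The problem therefore belongs to $\mathscr P_q$ and is $\kappa$-regular.

Let $(y,t)$ be an $\boldsymbol\varepsilon$-AKKT2 point with multiplier $\nu$. From $c(y,t)\le\varepsilon_0\le\kappa$ and $G\ge-\kappa$ we get $t\le2$. Hence $\nabla f=(0,-a)$ and $\nabla^2f=0$ at this point. The last component of (1.3) gives $|\kappa\nu-a|\le a/2$, so $\nu\ge a/(2\kappa)$. The other components then give

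$$\|\nabla G(y)\|\le\frac{2\kappa\varepsilon_1}{a}\le\kappa.\tag{3.3}$$

For a unit vector $e\in\mathbb R^n$, the vector $d=(e,-\langle\nabla G(y),e\rangle/\kappa)$ is orthogonal to $\nabla c(y,t)$ and satisfies $\|d\|^2\le2$. Applying (1.4) to $d$ gives $\nu\nabla^2G(y)(e,e)\ge-2\varepsilon_2$. Thus

$$\nabla^2G(y)\succeq-\frac{4\kappa\varepsilon_2}{a}\,\mathbb I.\tag{3.4}$$

In terms of $F$, the inequalities (3.3) and (3.4) read
$$\|\nabla F(y/r)\|\le\frac{A\kappa\varepsilon_1}{4r^q},\qquad \nabla^2F(y/r)\succeq-\frac{A\kappa\varepsilon_2}{2r^{q-1}}\,\mathbb I .$$
For type 1, the gradient has norm at most $1/4$. For type 2, it has norm at most $R/4$ and the Hessian is at least $-\mathbb I/2$. In both cases $y/r$ violates (3.1).

The objective does not depend on $F$, and one evaluation of $F$ simulates one evaluation of $c$. If $N_c\le T-1$, Lemma 3.1(b) therefore provides a problem on which the success probability is at most $1/4$. Consequently $N_c\ge T\ge\kappa r^{-(q+1)}/2$. For the two types, $\kappa r^{-(q+1)}$ is at least $A^{-3}$ times the first and the second term of (2.2), respectively. Hence $N_c\ge\mathcal N_q(\kappa)/(4A^3)$.

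For the bound on $N_f$, construct $G$ with $1$ in place of $\kappa$, and minimize $G$ without constraints. This problem belongs to $\mathscr P_q$ and is $\kappa$-regular. Its $\boldsymbol\varepsilon$-AKKT2 points satisfy (3.3) and (3.4) with $1$ in place of $\kappa$, so the same argument gives $N_f\ge\mathcal N_q(1)/(4A^3)$. Decreasing $b$ completes the proof. □

**REMARK 3.3** The hard problems satisfy LICQ everywhere, and hence CCP2. Assuming either condition without a quantitative bound therefore does not lower the worst-case cost. The proof uses (1.4) only on the tangent subspace, so it also covers tests stated in that form, such as the one underlying the stronger condition of Li *et al.* (2025).

## 4. An algorithm that attains the lower bound

Put $M=8/\kappa$ and $\delta=\varepsilon_0/2$, and define the penalty function

$$\Psi(z)=M\left(\sqrt{\delta^2+\|z_+\|^2}-\delta\right),\qquad\text{so that}\qquad\nabla\Psi(z)=\frac{Mz_+}{\sqrt{\delta^2+\|z_+\|^2}}.$$

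We have $\|\nabla\Psi\|\le M$ and $\Psi(z)\ge\max\{0,M(\|z_+\|-\delta)\}$. The gradient $\nabla\Psi$ is $(M/\delta)$-Lipschitz, because it is the composition of $z\mapsto z_+$ with a map whose Jacobian has norm at most $M/\delta$.

We insert Taylor polynomials of $c$ into $\Psi$, as Cartis *et al.* (2020) do for composite functions. To obtain (1.4), we must then transfer a curvature condition from the model to the problem. The null space of the Jacobian is unstable when there is no rank condition, so we transfer the matrix inequality instead, with an explicit bound on $\theta$.

Given two points $\bar x^k$ and $x^k$, let $\hat f_k$ be the Taylor polynomial of degree $q$ of $f$ at $\bar x^k$. Let $\hat c_k$ be that of $c$ at $x^k$, with Jacobian $\hat J_k$. Define
$$\phi_k(x)=\hat f_k(x)+\|x-\bar x^k\|^{q+1},$$
$$Q_k(x)=\phi_k(x)+\Psi(\hat c_k(x))+M\|x-x^k\|^{q+1},$$
$$\hat L_k(x,\nu)=\phi_k(x)+\langle\nu,\hat c_k(x)\rangle+M\|x-x^k\|^{q+1}.$$

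Let $B=q^2+q+3$. Put $\zeta=\delta$ if $\kappa=\varepsilon_0$, and $\zeta=\delta/M$ otherwise. We use the radii
$$s=\min\left\{\Big(\frac{\varepsilon_1}{4B}\Big)^{\frac1q},\Big(\frac{\varepsilon_2}{4B}\Big)^{\frac1{q-1}}\right\},\qquad r=\min\left\{\Big(\frac{\varepsilon_1}{4BM}\Big)^{\frac1q},\Big(\frac{\varepsilon_2}{4BM}\Big)^{\frac1{q-1}},\zeta^{\frac1{q+1}}\right\}.$$

**Algorithm 1** Set $x^0=\bar x^0=0$. For $k=0,1,\dots$:

1. Find $x^{k+1}=x$ such that $Q_k(x)\le Q_k(x^k)$,
$$\|\nabla_x\hat L_k(x,\nu)\|\le\frac{\varepsilon_1}2\quad\text{and}\quad\nabla_x^2\hat L_k(x,\nu)+\frac M\delta\hat J_{k,S}(x)^{\mathrm T}\hat J_{k,S}(x)\succeq-\frac{\varepsilon_2}2\mathbb I.\tag{4.1}$$
Here $\nu=\nabla\Psi(\hat c_k(x))$ and $S=\{1,\dots,m\}\cup\{i>m:\hat c_{k,i}(x)\ge-\delta\}$.
2. If $\|x^{k+1}-x^k\|\le r$ and $\|x^{k+1}-\bar x^k\|\le s$, return $x^{k+1}$.
3. If $\|x^{k+1}-\bar x^k\|>s$, set $\bar x^{k+1}=x^{k+1}$. Otherwise set $\bar x^{k+1}=\bar x^k$.

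The constraints are evaluated once per iteration. The objective is evaluated at the start and whenever $\bar x^k$ changes.

**THEOREM 4.1** Let $0<\varepsilon_0\le\kappa\le1/2$ and $\varepsilon_1,\varepsilon_2\in(0,1]$. On every $\kappa$-regular problem in $\mathscr P_q$, Algorithm 1 is well defined and returns an $\boldsymbol\varepsilon$-AKKT2 point. For a constant $C$ that depends only on $q$, its numbers of evaluations satisfy
$$N_f\le C\,\mathcal N_q(1),\qquad N_c\le\begin{cases}C\,\mathcal N_q(\varepsilon_0)&\text{if }\kappa=\varepsilon_0,\\ C\,(\mathcal N_q(\kappa)+\varepsilon_0^{-1})&\text{if }\kappa>\varepsilon_0.\end{cases}$$

*Proof.* Since $\Psi$ is $M$-Lipschitz, (2.1) gives

$$\phi_k(x)\ge f(x)+\tfrac12\|x-\bar x^k\|^{q+1},\qquad Q_k(x)\ge\phi_k(x)+\Psi(c(x))+\tfrac M2\|x-x^k\|^{q+1}.\tag{4.2}$$

*Step 1 can be carried out.* By (4.2) and A.2, $Q_k$ is coercive, so it has a global minimizer $x$. Define $\nu$ and $S$ at this point, and put $\Delta(y)=\hat c_k(y)-\hat c_k(x)$. For $y$ near $x$, the entries of $\hat c_k(y)$ outside $S$ are negative and do not affect $\Psi$. Moreover, $\nu$ vanishes outside $S$. Hence
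$$\Psi(\hat c_k(y))\le\Psi(\hat c_k(x))+\langle\nu,\Delta(y)\rangle+\frac M{2\delta}\|\Delta_S(y)\|^2 ,$$
with equality at $y=x$. It follows that $x$ is a local minimizer of the $C^2$ function $\hat L_k(\cdot,\nu)+\frac M{2\delta}\|\Delta_S(\cdot)\|^2$. The first- and second-order necessary conditions for this function imply (4.1).

*Number of evaluations.* Let $E_k=Q_k(x^k)=\phi_k(x^k)+\Psi(c(x^k))$. Then $E_0=f(0)$ and $E_k\ge f(0)-1$. If iteration $k$ does not return, the second inequality in (4.2) gives
$$E_{k+1}\le E_k-\tfrac M2\|x^{k+1}-x^k\|^{q+1}-\big(\phi_k(x^{k+1})-\phi_{k+1}(x^{k+1})\big).$$
The last bracket is zero if $\bar x^k$ is kept. Otherwise $\phi_{k+1}(x^{k+1})=f(x^{k+1})$, and the bracket is at least $s^{q+1}/2$ by the first inequality in (4.2).

Thus $\bar x^k$ changes at most $2s^{-(q+1)}$ times, and at most $2/(Mr^{q+1})$ steps are longer than $r$. Every iteration that does not return is of one of these two kinds. Therefore
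$$N_f\le1+\frac2{s^{q+1}},\qquad N_c\le1+\frac2{s^{q+1}}+\frac2{Mr^{q+1}}.$$
We have $s^{-(q+1)}\le C\mathcal N_q(1)\le C\mathcal N_q(\kappa)$ and $1/(Mr^{q+1})\le C\mathcal N_q(\kappa)+1/(M\zeta)$. The term $1/(M\zeta)$ equals $1/4$ if $\kappa=\varepsilon_0$, and $2/\varepsilon_0$ otherwise. This proves the stated bounds.

*The output satisfies (1.3) and (1.4).* Let $x=x^{k+1}$ be the output, with $\nu$ and $S$ as in Step 1. Then $\nu\in\mathbb R^m\times\mathbb R^p_+$ and $\|\nu\|\le M$. The gradient and Hessian of $\|d\|^{q+1}$ have norms $(q+1)\|d\|^q$ and $q(q+1)\|d\|^{q-1}$. Together with (2.1), this gives
$$\|\nabla_xL(x,\nu)-\nabla_x\hat L_k(x,\nu)\|\le(q+2)(s^q+Mr^q)\le\varepsilon_1/2,$$
$$\|\nabla_x^2L(x,\nu)-\nabla_x^2\hat L_k(x,\nu)\|\le(q^2+q+1)(s^{q-1}+Mr^{q-1}).$$
The first inequality and (4.1) prove (1.3).

Next, $\|\hat J_k(x)-J(x)\|\le r^q$ and $r^{q+1}\le\delta$. For every unit vector $d$ we therefore have
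$$\frac M\delta\|\hat J_{k,S}(x)d\|^2\le\frac{2M}\delta\|J_S(x)d\|^2+\frac{2M}{\delta}r^{2q}\le\frac{2M}\delta\|J_S(x)d\|^2+2Mr^{q-1}.$$
Combining these estimates with (4.1), we obtain
$$\nabla_x^2L(x,\nu)+\frac{2M}\delta J_S(x)^{\mathrm T}J_S(x)\succeq-\Big(\frac{\varepsilon_2}2+B(s^{q-1}+Mr^{q-1})\Big)\mathbb I\succeq-\varepsilon_2\mathbb I .$$
This is (1.4), with $\theta_i=2M/\delta$ for $i\in S$ and $\theta_i=0$ otherwise.

*The output satisfies (1.2).* We have $\|\hat c_k(x)-c(x)\|\le r^{q+1}\le\zeta\le\delta$. If $i>m$ and $c_i(x)<-\varepsilon_0$, then $\hat c_{k,i}(x)<-\delta$, so $\nu_i=\theta_i=0$.

By (4.2), $f(x)+\Psi(c(x))\le Q_k(x)\le E_k\le f(0)$. Hence $\Psi(c(x))\le1$ and
$$v(x)\le1/M+\delta\le\kappa.$$
If $\kappa=\varepsilon_0$, the proof is complete.

Let $\kappa>\varepsilon_0$, and suppose that $v(x)>\varepsilon_0$. Put $\nu^*=\nabla\Psi(c(x))$. Then $\|\nu^*\|\ge M/2$, and $\kappa$-regularity gives
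$$\|J(x)^{\mathrm T}\nu^*\|=\|\nu^*\|\,\|\nabla v(x)\|\ge M\kappa/2=4.$$
On the other hand, $\|\nu^*-\nu\|\le(M/\delta)\zeta=1$, so
$$\|J(x)^{\mathrm T}\nu^*\|\le\|\nabla_xL(x,\nu)\|+\|\nabla f(x)\|+\|\nu^*-\nu\|\le3 .$$
This contradiction shows that $v(x)\le\varepsilon_0$. □

*Proof of Theorem 1.2.* Apply Theorems 3.2 and 4.1 with $\kappa=\varepsilon_0$. □

For $\kappa>\varepsilon_0$, the two theorems also match whenever $\min\{\varepsilon_1,\varepsilon_2\}\le\varepsilon_0$, because then $\varepsilon_0^{-1}\le\mathcal N_q(\kappa)$.

The Mangasarian–Fromovitz condition (MFCQ) and the relaxed constant rank condition (RCRCQ) each imply a local error bound (Robinson, 1976; Minchenko & Stakhovski, 2011). That is, near a feasible point where one of them holds, $\operatorname{dist}(x,\Omega)\le\gamma v(x)$ for some $\gamma$. This has the following consequence.

**COROLLARY 4.2** Consider a problem in $\mathscr P_2$ for which $\{x:v(x)\le v_1\}$ is bounded for some $v_1>0$. Suppose that MFCQ or RCRCQ holds at each feasible point. Then there is $\kappa>0$ such that, for all $\varepsilon_0\le\kappa$, Algorithm 1 with this $\kappa$ finds an $\boldsymbol\varepsilon$-AKKT2 point in $O(\varepsilon_0^{-1}+\varepsilon_1^{-3/2}+\varepsilon_2^{-3})$ evaluations. The implied constant depends only on $\kappa$.

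*Proof.* Cover the compact set $\Omega$ by finitely many open sets on which an error bound holds. By compactness, their union contains $\{x:v(x)\le v_0\}$ for some $v_0>0$. Apply Proposition 2.2 and Theorem 4.1. □

## 5. An augmented Lagrangian method of optimal order

Algorithm 1 solves a nonconvex subproblem at each iteration. We now show that much simpler steps suffice when $q=2$ and $\varepsilon_2^3\le\varepsilon_1^2$. Throughout this section, the problem is an arbitrary member of $\mathscr P_2$.

Fix $W\ge0$ and put $K=1+\sqrt{2+W^2}$, so that $K>2$. For $\rho\ge1$ and $w\in\mathbb R^m\times\mathbb R^p_+$ with $\|w\|\le W$, the augmented Lagrangian and its multiplier estimate are
$$L_\rho(x,w)=f(x)+\frac\rho2\left\|\big(c(x)+w/\rho\big)_+\right\|^2,\qquad\nu(x)=\big(\rho c(x)+w\big)_+ .$$
Thus $\nabla_xL_\rho(x,w)=\nabla_xL(x,\nu)$ at $\nu=\nu(x)$. With the same $\nu$, define
$$\tau=\frac{\varepsilon_2}{K\sqrt\rho},\qquad S(x)=\{1,\dots,m\}\cup\{i>m:c_i(x)+w_i/\rho\ge-\tau\},$$
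$$H(x)=\nabla_x^2L(x,\nu)+\rho\,J_{S(x)}(x)^{\mathrm T}J_{S(x)}(x).$$

### 5.1 *The cost of a subproblem is linear in the penalty parameter*

Even with equality constraints only, the Hessian of $L_\rho$ can have a Lipschitz constant of order $\rho$. The usual analysis then guarantees a decrease of order $\varepsilon_2^3/\rho^2$ per negative curvature step. The next lemma replaces $\rho^2$ by $\rho$. It tries both signs of the direction, which is a familiar device. Its effect here is to cancel the cubic term of size $\rho$.

**LEMMA 5.1** Suppose that $L_\rho(x,w)\le L_\rho(0,w)$.

(a) We have $1+\|\nu(x)\|\le K\sqrt\rho$ and $L_\rho(x,w)-\inf L_\rho(\cdot,w)\le K^2/2$.

(b) If $\|\nabla_xL_\rho(x,w)\|>\varepsilon_1$, the step $-\nabla_xL_\rho(x,w)/(2K\rho)$ decreases $L_\rho(\cdot,w)$ by at least $\varepsilon_1^2/(4K\rho)$.

(c) If $e$ is a unit vector with $H(x)(e,e)<-\varepsilon_2$, one of the steps $\pm\tau e$ decreases $L_\rho(\cdot,w)$ by at least $\varepsilon_2^3/(4K^2\rho)$.

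*Proof.* Write $\nu=\nu(x)$. Since the origin is feasible,
$$f(0)-1+\frac{\|\nu\|^2}{2\rho}\le L_\rho(x,w)\le L_\rho(0,w)\le f(0)+\frac{W^2}2 .$$
Together with $L_\rho\ge f(0)-1$, this proves (a).

The scalar inequality $\max\{0,a+b\}^2\le\max\{0,a\}^2+2b\max\{0,a\}+b^2$ gives

$$L_\rho(x+d,w)-L_\rho(x,w)\le L(x+d,\nu)-L(x,\nu)+\frac\rho2\|c_S(x+d)-c_S(x)\|^2\tag{5.1}$$

for every $d$, when $S$ contains all indices. If $\|d\|\le\tau$, then (5.1) also holds with $S=S(x)$. Indeed, for $i\notin S(x)$ we have $\nu_i=0$, and $c_i+w_i/\rho$ is negative at both $x$ and $x+d$.

By A.1 and (a), the gradient and Hessian of $L(\cdot,\nu)$ are Lipschitz with constant $K\sqrt\rho$. Taking all indices in (5.1), we can therefore bound its right-hand side by $\langle\nabla_xL_\rho(x,w),d\rangle+K\rho\|d\|^2$. This proves (b).

For (c), let $d=\tau e$ and $S=S(x)$. Write $c_S(x\pm d)-c_S(x)=\pm u+u'$, where
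$$u=\tfrac12\big(c_S(x+d)-c_S(x-d)\big),\qquad u'=\tfrac12\big(c_S(x+d)+c_S(x-d)\big)-c_S(x).$$
By (2.1), $\|u\|\le\tau$, $\|u-J_S(x)d\|\le\tau^3/6$ and $\|u'\|\le\tau^2/2$. The mean of the two squared norms is thus
$$\|u\|^2+\|u'\|^2\le\|J_S(x)d\|^2+\frac{\tau^4}3+\frac{\tau^4}4 .$$
Averaging (5.1) over the two signs now gives
$$\frac{L_\rho(x+d,w)+L_\rho(x-d,w)}2-L_\rho(x,w)\le\frac12H(x)(d,d)+\frac{K\sqrt\rho\,\tau^3}6+\frac{\rho\tau^4}3 .$$
By the choice of $\tau$, the right-hand side is at most
$$\varepsilon_2\tau^2\Big(-\frac12+\frac16+\frac{\varepsilon_2}{3K^2}\Big)\le-\frac{\varepsilon_2\tau^2}4=-\frac{\varepsilon_2^3}{4K^2\rho}.\qquad\square$$

### 5.2 *The complete method*

The following is a variant of the safeguarded method of Andreani *et al.* (2007, 2010), which appears as Algorithm 1 in Andreani *et al.* (2017). We fix the inner tolerances and inner steps, include nearly active constraints in $H$, and measure progress in the Euclidean norm. We also allow a restart from the feasible point, as Lu & Zhang (2012) and He *et al.* (2023) do.

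**Algorithm 2** Set $x^0=0$, $w^1=0$ and $\rho_1=\max\{1,\varepsilon_2^2/\varepsilon_0^2\}$. For $k=1,2,\dots$, use $\rho=\rho_k$ and $w=w^k$ as follows.

1. Start at whichever of $x^{k-1}$ and $0$ has the smaller value of $L_\rho(\cdot,w)$. Repeat the following until neither case applies, and call the resulting point $x^k$.
   - If $\|\nabla_xL_\rho(x,w)\|>\varepsilon_1$, take the step in Lemma 5.1(b).
   - Otherwise, if $\lambda_{\min}(H(x))<-\varepsilon_2$, take the better of the two steps in Lemma 5.1(c), using a corresponding eigenvector.
2. Put $V^k=(\nu(x^k)-w^k)/\rho_k$. If $\|V^k\|\le\varepsilon_0/2$, return $x^k$.
3. Set $\rho_{k+1}=\rho_k$ if $k=1$ or $\|V^k\|\le\|V^{k-1}\|/2$. Otherwise set $\rho_{k+1}=2\rho_k$.
4. Let $w^{k+1}$ be the projection of $\nu(x^k)$ onto $\{w\in\mathbb R^m\times\mathbb R^p_+:\|w\|\le W\}$.

**THEOREM 5.2** For every problem in $\mathscr P_2$ and every $\boldsymbol\varepsilon\in(0,1]^3$, Algorithm 2 returns an $\boldsymbol\varepsilon$-AKKT2 point. It evaluates $f$ and $c$ at no more than
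$$1+576K^6\,\varepsilon_0^{-2}\big(\varepsilon_1^{-2}+\varepsilon_2^{-3}\big)$$
points. If the tolerances are sufficiently small and $\varepsilon_2^3\le\varepsilon_1^2$, its worst-case total number of evaluations is optimal up to a factor that depends only on $W$.

*Proof.* Every inner iterate satisfies the hypothesis of Lemma 5.1. Hence subproblem $k$ takes at most $2K^4\rho_k(\varepsilon_1^{-2}+\varepsilon_2^{-3})$ steps, each of which uses at most two new points. It remains to bound $\sum_k\rho_k$ and to check the output.

By Lemma 5.1(a), $\|V^k\|\le2K/\sqrt{\rho_k}$. The algorithm therefore returns whenever $\rho_k\ge\rho_*:=16K^2/\varepsilon_0^2$. Since $\rho_1\le\rho_*$, every penalty parameter that it uses is at most $2\rho_*$.

Suppose that iterations $k,\dots,k+j$ use the same value $\rho$, where $j\ge1$. Iteration $k+j-1$ did not return, so Step 3 gives
$$\frac{\varepsilon_0}2<\|V^{k+j-1}\|\le2^{-(j-1)}\frac{2K}{\sqrt\rho}.$$
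Thus $j\le2^{j-1}<\sqrt{\rho_*/\rho}$, and the value $\rho$ is used at most $1+\sqrt{\rho_*/\rho}$ times. The distinct values form a geometric sequence of ratio $2$. Hence the algorithm terminates, and
$$\sum_k\rho_k\le4\rho_*+\frac{\sqrt2\,\rho_*}{1-2^{-1/2}}\le9\rho_* .$$
This proves the bound on the number of evaluations.

At the output $x^k$, take $\nu=\nu(x^k)$. Put $\theta_i=\rho_k$ for $i\in S(x^k)$ and $\theta_i=0$ otherwise. Then (1.3) and (1.4) hold by Step 1.

The entries of $V^k$ are $c_i(x^k)$ for $i\le m$, and $\max\{c_i(x^k),-w_i^k/\rho_k\}$ for $i>m$. Hence $v(x^k)\le\|V^k\|\le\varepsilon_0$. The choice of $\rho_1$ ensures that $\tau\le\varepsilon_0/2$. Every inequality index $i\in S(x^k)$ therefore satisfies $c_i(x^k)\ge V_i^k-\tau\ge-\varepsilon_0$. Since $\nu$ and $\theta$ vanish outside $S(x^k)$, condition (1.2) holds.

Finally, if $\varepsilon_2^3\le\varepsilon_1^2$, the bound is $O(\varepsilon_0^{-2}\varepsilon_2^{-3})$. This is the second term of $\mathcal N_2(\varepsilon_0)$, so optimality follows from Theorem 3.2 with $\kappa=\varepsilon_0$. □

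## 6. Final remarks

On the class $\mathscr P_2$, passing the AKKT2 test without a constraint qualification multiplies the two unconstrained costs by $\varepsilon_0^{-1/2}$ and $\varepsilon_0^{-2}$. Both factors come from multipliers of size $1/\varepsilon_0$. Rank conditions matter for what AKKT2 implies at a limit point, but none of our evaluation bounds needs them.

The results have definite limits. The hard problems have a dimension that grows polynomially with the inverse tolerances, so the lower bound does not describe a fixed dimension. The upper bounds use a feasible starting point, known global Lipschitz constants and a known lower bound on $f$. Theorem 4.1 counts evaluations and does not bound the arithmetic in its subproblems.

Two questions remain open here. The first is the exact dependence on $\varepsilon_0$ under an error bound when $\varepsilon_0$ is much smaller than the other tolerances, where our bounds differ by the term $\varepsilon_0^{-1}$. The second is the optimal cost when derivatives are available only through Jacobian–vector and Hessian–vector products.
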